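# Limits of the Hamiltonian-Path Reduction for Sequential Diversification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential sum diversity evaluates a ranking by the expected sum of pairwise distances among the items that a user accepts before quitting. Wang, Tu, and Gionis approach its maximization through a reduction to an *ordered Hamiltonian path* problem. For continuation probabilities in $[a,b]$, their reduction multiplies the approximation ratio by $\frac{a(1-b)}{2b(1-a)}$. This factor is $1/2$ for equal probabilities, but it can be arbitrarily small.

In this paper, we ask how far the factor can be improved for metric distances. We prove that it can always be replaced by $1/9$, and we construct instances showing that no constant above $1/(2\sqrt e)\approx0.303$ is valid for all approximation ratios. The construction is asymptotically optimal: as $a\to1$, with no restriction on $b<1$, the best factor converges to $1/(2\sqrt e)$, and the worst ratio between the optima of the two problems converges to $1/\sqrt e$. We also give instances on which every exact solution of the path problem attains only about $1/e$ of the optimal diversity.

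## 1 Introduction

A user who browses a ranked list may leave at any point, and the decision to leave depends on the items shown. The sequential-diversity model [5, 12] captures this by giving each item a *continuation probability*. An item that is far from the others adds diversity, but if its probability is low, it puts the rest of the list at risk. The problem of finding a ranking with the largest expected sum of pairwise distances is called MaxSSD.

The main tool of Wang, Tu, and Gionis [12] for MaxSSD is a second problem, MaxOHP, whose objective involves only distances between *consecutive* items. They prove that, for probabilities in $[a,b]$, an $\alpha$-approximation for MaxOHP is a $\frac{a(1-b)}{2b(1-a)}\alpha$-approximation for MaxSSD. Their best-$\tau$ items, greedy-matching, and first greedy algorithms are all analyzed through this reduction.

The factor deteriorates quickly when items differ in relevance. For the range $[0.1,0.9]$ used in their experiments it is $1/162$, and it tends to zero as $b\to1$ for any fixed $a$. This leaves open whether the path objective is a poor proxy in such cases, or whether the factor $1/2$ holds for all probabilities.

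**Our contributions.** We show that neither is the case. Let $\rho(a)$ be the best factor that is valid for all $\alpha$ and all metric instances with probabilities in $[a,1)$. Let $\gamma(a)$ be the worst ratio of the MaxOHP optimum to the MaxSSD optimum on these instances.

First, we construct star metrics showing that $\gamma(a)\le 1/\sqrt e$ and $\rho(a)\le1/(2\sqrt e)$ for every $a\in(0,1)$ (Section 4). The bound on $\rho$ is approached with small $\alpha$. A variant of the construction shows that even for $\alpha=1$ the factor is at most $1/e$.

Second, we prove that $\rho(a)\ge 3/(26-12a)>1/9$ (Section 5). This improves the factor of [12] whenever $\frac{b(1-a)}{a(1-b)}\geq 13/3$, and with it every MaxSSD guarantee derived from the reduction in that range.

Third, our main technical result shows that no construction is asymptotically worse than ours (Section 6):

$$\lim_{a\to1}\gamma(a)=\frac1{\sqrt e},\qquad \lim_{a\to1}\rho(a)=\frac1{2\sqrt e}.$$

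This is the regime of patient users, in which enumerating the top items is infeasible. It is not a near-uniform regime, since the quitting probabilities may differ by arbitrary factors. The proof turns any ranking into a two-sided fractional path, whose quality we certify with an explicit potential function.

We do not determine $\rho(a)$ or $\gamma(a)$ for fixed $a$. Our negative results concern the reduction, and they do not restrict algorithms that optimize MaxSSD directly.

## 2 Related Work

Coppolillo et al. [5] introduce the user model underlying sequential diversity. Wang et al. [12] define MaxSSD and MaxOHP, and their Theorem 2 is, to our knowledge, the only previous comparison of the two optima. They also give direct algorithms for MaxSSD. The set version of the problem is max-sum dispersion [1, 3, 10].

When all probabilities equal one, the MaxOHP objective is the total latency of a Hamiltonian path. Maximum latency is studied by Chalasani and Motwani [4] and by Hassin, Levin, and Rubinstein [6, 7]. In that setting no item affects the chance of reaching the others, which is the source of the loss studied here.

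Several of our ingredients are familiar. Computing the expected length of a random path from the average distance is folklore. Discarding positions that are rarely reached is used by Tang and Yuan [11] for cascade submodular maximization. Comparing the value of an item with the continuation value that it endangers is standard in cascade models for sponsored search [2, 8]. For coverage objectives with decaying attention, which we do not treat, see Kleinberg et al. [9].

## 3 Preliminaries

An instance consists of items $U=\{1,\dots,n\}$, a symmetric function $d\ge0$ on pairs of items, and continuation probabilities $p_i\in[a,1)$, where $0<a<1$. It is *metric* if $d$ is a metric. We call $c_i=-\ln p_i$ the *cost* of item $i$, and write $c(B)=\sum_{i\in B}c_i$.

For an ordering $O=(\pi(1),\dots,\pi(n))$, let $O_k$ be its prefix of length $k$. The user accepts this prefix with probability $p_{O_k}=\prod_{j\le k}p_{\pi(j)}$.

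### 3.1 Problem Definition

Let $d(\pi(k),O_{k-1})=\sum_{j<k}d(\pi(k),\pi(j))$, and let $d_L(O_k)=\sum_{j<k}d(\pi(j),\pi(j+1))$ be the length of the path $O_k$.

**Definition 1** (Objectives [12]). The *sequential sum diversity* and the *ordered Hamiltonian path* value of $O$ are

$$\mathcal S_+(O)=\sum_{k=2}^n p_{O_k}\,d(\pi(k),O_{k-1}),\qquad \mathcal H(O)=\sum_{k=2}^np_{O_k}\,d_L(O_k).$$

MaxSSD and MaxOHP ask to maximize $\mathcal S_+$ and $\mathcal H$, respectively. We denote the optimal values by $\mathcal S^*$ and $\mathcal H^*$.

**Definition 2** (Loss of the reduction). Taking infima over metric instances with $n\ge2$ and $p_i\in[a,1)$, and over their orderings $O$, let

$$\gamma(a)=\inf\frac{\mathcal H^*}{\mathcal S^*},\qquad \rho(a)=\inf\frac{\mathcal S_+(O)/\mathcal S^*}{\mathcal H(O)/\mathcal H^*}.$$

Thus $\rho(a)$ is the largest number such that, for all $\alpha$, every $\alpha$-approximation for MaxOHP is a $\rho(a)\alpha$-approximation for MaxSSD.

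### 3.2 Reformulation

In $\mathcal S_+$, each unordered pair is weighted by the probability that both items are accepted. In $\mathcal H$, each edge is weighted by the expected number of accepted items that follow its first endpoint:

$$\mathcal H(O)=\sum_{i=1}^{n-1}W_{O_i}\,d(\pi(i),\pi(i+1)),\qquad W_{O_i}=\sum_{j>i}p_{O_j}.$$

Appending items to a partial ordering decreases neither objective, so we may leave the end of an ordering unspecified.

In a metric instance, routing each edge of $O_k$ through $\pi(k)$ gives $d_L(O_k)\le2d(\pi(k),O_{k-1})$. Hence $\mathcal H(O)\le2\mathcal S_+(O)$, which is Corollary 1 of [12], and we obtain the following.

**Observation 1.** $\rho(a)\ge\gamma(a)/2$.

## 4 Star Instances

The two objectives treat a distant, risky item differently. For $\mathcal S_+$, it is best to show it *after* the safe items, where it endangers none of them. For $\mathcal H$, its edges have large weight only if it comes *before* them. Our construction balances the two placements.

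Take integers $q,s$, a number $r\in(0,1]$, and $m=s^2$. Each item $i$ has a radius $h_i$, and $d(i,j)=h_i+h_j$ for $i\ne j$, which is a metric.

| Type | Number | Radius | Continuation probability |
|---|---|---|---|
| near | $m$ | $r$ | $1-m^{-3}$ |
| far | $q^2$ | $m/q$ | $e^{-1/q}$ |
| filler | $qs$ | $r$ | $e^{-1/s}$ |

For any $a<1$, all probabilities lie in $[a,1)$ once $q$ and $s$ are large. In this section, $O_q(\cdot)$ hides factors depending on $q$, and $o(1)$ denotes a term that becomes arbitrarily small when we choose first $q$ and then $s$ large. The probabilities of all near items have product at least $1-m^{-2}$, and every prefix satisfies $d_L(O_k)\le2\sum_{i\in O_k}h_i=O_q(m)$.

**Lemma 1.** *We have $\mathcal S^*\ge(1+r-o(1))m^2$. If $r=1$, then $\mathcal H^*\le(2e^{-1/2}+o(1))m^2$.*

*Proof.* Listing the near items and then the far items gives

$$\mathcal S^*\ge(1-m^{-2})\Big(rm(m-1)+\frac{m^2}{q}\sum_{k=1}^{q^2}e^{-k/q}\Big)=(1+r-o(1))m^2.$$

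Now let $r=1$ and fix any ordering $O$. The positions of far and filler items contribute $O_q(ms)$ to the sum defining $\mathcal H(O)$. Suppose that $qx_j$ far items precede the $j$-th near item. Then

$$\begin{aligned}
\mathcal H(O)&\le\sum_{j=1}^me^{-x_j}(2j+2mx_j)+O_q(ms)\\
&\overset{(a)}\le m\sum_{j=1}^me^{-x_j}(1+2x_j)+O_q(ms)\overset{(b)}\le2e^{-1/2}m^2+O_q(ms).
\end{aligned}$$

Inequality (a) is Chebyshev's sum inequality, which applies because $e^{-x_j}$ is non-increasing in $j$. Inequality (b) holds because $e^{-x}(1+2x)$ is maximized at $x=1/2$. ∎

The main result of this section follows by exhibiting an ordering with $\mathcal H\approx2\mathcal S_+$ in the same instance.

**Theorem 1.** *For every $a\in(0,1)$, we have $\gamma(a)\le1/\sqrt e$ and $\rho(a)\le1/(2\sqrt e)$.*

*Proof.* Let $r=1$. The first bound follows from Lemma 1. For the second, fix $\eta\in(0,1]$. Let $O$ list $q$ far items, then $\lceil\eta m\rceil$ near items, then all fillers, and then the remaining items.

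The $j$-th near item of the second block is accepted with probability $e^{-1}-o(1)$. The path ending at it has length $2(m+j)-m/q-1$, and its distances to the preceding items sum to $m+q+2(j-1)$. The first and third blocks contribute $O_q(ms)$ to $\mathcal S_+(O)$. An item of the last block is accepted with probability at most $e^{-q}$, and all pairwise distances sum to $(q+1+o(1))m^2$, so this block contributes $o(1)m^2$.

Summing over $j$ and applying Lemma 1, we get

$$\frac{\mathcal H(O)}{\mathcal H^*}\ge\frac{2\eta+\eta^2}{2\sqrt e}-o(1),\qquad \frac{\mathcal S_+(O)}{\mathcal S^*}\le\frac{\eta+\eta^2}{2e}+o(1).$$

Hence $\rho(a)\le\frac{1+\eta}{(2+\eta)\sqrt e}$, and we let $\eta\to0$. ∎

For equal probabilities, an exact solution of MaxOHP is a $1/2$-approximation for MaxSSD [12]. This guarantee also fails in general, as we prove in Appendix A.

**Theorem 2.** *For all $a\in(0,1)$ and $\varepsilon>0$, there is a metric instance with $p_i\in[a,1)$ in which every optimal solution $O$ of MaxOHP satisfies $\mathcal S_+(O)\le(1/e+\varepsilon)\,\mathcal S^*$.*

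## 5 Arbitrary Continuation Probabilities

The analysis in [12] bounds $\mathcal H^*$ by evaluating $\mathcal H$ on an optimal MaxSSD ordering. As Section 4 suggests, that ordering may be a poor path. We instead shuffle one of its prefixes. Let

$$\psi(t)=\int_0^12xe^{-xt}\,dx.$$

**Lemma 2.** *For every $B\subseteq U$,*

$$\mathcal H^*\ge\sum_{\{i,j\}\subseteq B}d(i,j)\,p_ip_j\,\psi\big(c(B\setminus\{i,j\})\big).$$

*Proof.* Let $O$ be a uniformly random ordering of $B$. Condition on the set of its first $k$ items, which fixes $p_{O_k}$. Both $d_L(O_k)$ and $d(\pi(k),O_{k-1})$ then have expectation $k-1$ times the average distance in this set. Thus $\mathbb E\,\mathcal H(O)=\mathbb E\,\mathcal S_+(O)$.

Generate $O$ by sorting independent uniform keys in $[0,1]$. The larger key $x$ of a pair $\{i,j\}$ has density $2x$. Given $x$, both items are accepted with probability $p_ip_j\prod_{l\in B\setminus\{i,j\}}(1-x+xp_l)$. The claim follows from $1-x+xp_l\ge p_l^x$. ∎

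**Theorem 3.** *Every instance with $p_i\in[a,1)$, metric or not, satisfies $\mathcal H^*\ge\frac3{13-6a}\mathcal S^*$.*

*Proof.* Number the items in an optimal MaxSSD order. Let $P_k=p_1\cdots p_k$, and let $D_k$ be the sum of pairwise distances among the first $k$ items. Then

$$\mathcal S^*=\sum_{k=2}^{n-1}(1-p_{k+1})P_kD_k+P_nD_n.$$

Set aside the two costliest of the first $k$ items. Let $\mu_k$ be the sum of their quitting probabilities $1-p_i$, and let $t_k$ be the total cost of the other $k-2$ items. Define

$$f(t)=\frac{e^{-t}}{\psi(t)}=\frac{t^2/2}{e^t-1-t}.$$

Since $1/f(t)=\int_0^12xe^{(1-x)t}dx$, the function $f$ is decreasing, and Jensen's inequality gives $f(t)\le e^{-t/3}\le 1$. For $B=\{1,\dots,k\}$, the coefficient of $d(i,j)$ in Lemma 2 is $P_k/f(c(B\setminus\{i,j\}))\ge P_k/f(t_k)$. Hence $P_kD_k\le f(t_k)\mathcal H^*$.

When item $k+1$ is added, the cheapest of it and the two items set aside joins the others. Therefore $\mu_{k+1}\ge\mu_k$, and

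$$1-p_{k+1}=(\mu_{k+1}-\mu_k)+(1-e^{t_k-t_{k+1}}).$$

It follows that

$$\frac{\mathcal S^*}{\mathcal H^*}\le\mu_n+\sum_{k=2}^{n-1}\frac{e^{-t_k}-e^{-t_{k+1}}}{\psi(t_k)}+\frac{e^{-t_n}}{\psi(t_n)}\overset{(a)}\le2(1-a)+\int_0^\infty f(t)\,dt,$$

where (a) holds because $1/\psi$ is increasing. Finally, $f(t)=e^{-t}\big(t^2/2+(1+t)f(t)\big)$, so

$$\int_0^\infty f(t)\,dt\le1+\int_0^\infty(1+t)e^{-4t/3}dt=\frac{37}{16}<\frac73.$$

Thus $\mathcal S^*\le(13/3-2a)\mathcal H^*$. ∎

## 6 Continuation Probabilities Close to One

In this section, we show that the constant of Lemma 1 is the worst possible as $a\to1$. We first solve a fractional version of the problem, and then round the solution.

### 6.1 Fractional Rankings

Suppose that the items $1,\dots,n'$ are divided into consecutive classes $C_1,\dots,C_K$. Class $k$ has $n_k\ge2$ items of mean cost $\bar c_k$. Let $\bar d_{kl}$ be the average distance between distinct items of $C_k$ and $C_l$.

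We lay out the classes on a cost axis, as consecutive intervals $I_k$ of length $n_k\bar c_k$ that cover $[0,T]$. The density of items on $I_k$ is $\nu(t)=1/\bar c_k$. Define

$$N_k(t)=\int_{I_k\cap[0,t]}\nu,\qquad N(t)=\sum_kN_k(t),\qquad Z=\int_0^Te^{-t}\nu(t)\,dt.$$

The fractional counterpart of the diversity of this ordering is

$$\bar{\mathcal S}=\sum_{k\le l}\bar d_{kl}\int_{I_l}e^{-t}\nu(t)N_k(t)\,dt.$$

**Definition 3** (Fractional ranking). A fractional ranking consists of non-negative integrable functions $x_{kl}=x_{lk}$ and $z_k$ on a bounded interval. Here $x_{kl}$ is the rate of *edges* between classes $k$ and $l$, and $z_k$ is the rate of *single* items of class $k$. Class $k$ is consumed at rate

$$y_k=z_k+x_{kk}+\tfrac12\sum_{l\ne k}x_{kl},$$

and we require $\int y_k\le n_k$. The *item rate* is $y=\sum_ky_k$, and the *cost rate* is $\sum_k\bar c_ky_k$.

At position $\theta$, the acceptance probability is $P(\theta)=\exp(-\text{total cost before }\theta)$, and the edge weight $W(\theta)$ is the integral of $Py$ over the positions after $\theta$. The *value* and the *length* of the ranking are

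$$\bar{\mathcal H}=\sum_{k\le l}\bar d_{kl}\int x_{kl}W,\qquad \bar L=\sum_{k\le l}\bar d_{kl}\int x_{kl}.$$

Single items earn nothing themselves, but they increase the weight of earlier edges.

### 6.2 The Two-sided Ranking

We use each pair as an edge in proportion to its weight in $\bar{\mathcal S}$. Half of these edges are listed in reverse order, and the other half follow in the original order. Unused items are inserted as singles in the second half, unless they would lower the weight of earlier edges. We will show that the reversed half of an edge and its mirror image always have a large combined weight.

The analysis needs one elementary inequality, proved in Appendix B.

**Lemma 3.** *If $0\le\lambda\le u$ and $\xi\ge0$, then*

$$e^{\lambda/2}(e^\xi+e^{-\xi})-\frac{\lambda}{1+u}(e^\xi-1)\ge2+\lambda.$$

**Theorem 4.** *For any classes as in Section 6.1, there is a fractional ranking with $\bar{\mathcal H}\ge e^{-1/2}\bar{\mathcal S}$ and $\bar L=2\bar{\mathcal S}/Z$.*

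*Proof.* Define the following functions of $t\in[0,T]$:

$$u=\frac1Z\int_0^te^{-s}\nu(s)\,ds,\qquad v=\frac{e^{-t}N}Z,\qquad g=1-u,\qquad\lambda=u-v,$$

$$G=\int_t^Tg,\qquad \xi=\frac{tg}2,\qquad F=e^{(\lambda-G)/2}.$$

We have $\lambda'=v=u-\lambda$ and $\lambda(0)=0$. Thus $0\le\lambda\le u\le1$, and $F$ is non-decreasing. Let

$$V(t)=\int_t^TFe^\xi uu',$$

and let $\chi(t)$ be the indicator of the inequality $V>Fe^\xi u'$ at $t$.

**Construction.** The ranking is defined on $[-T,T]$. For $t\in I_l$ and $k\le l$, set

$$x_{kl}(-t)=x_{kl}(t)=u'(t)N_k(t),\qquad z_l(t)=(1-\chi(t))\lambda(t)\nu(t).$$

All other rates are zero. Over the two halves, the edges consume

$$\int_{I_k}u'N+\int_0^Tu'N_k=\int_{I_k}(v+g)\nu$$

items of class $k$. The singles consume at most $\int_{I_k}\lambda\nu$. Since $v+g+\lambda=1$, the ranking is feasible.

As $u'=e^{-t}\nu/Z$, we have $\bar L=2\bar{\mathcal S}/Z$. For the same reason, the bound on $\bar{\mathcal H}$ follows once we show that

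$$W(-t)+W(t)\ge e^{-1/2}Z\qquad\text{for all }t\in[0,T].\tag{6.1}$$

**Acceptance probabilities.** At $\pm t$, the edges have item rate $u'N=v\nu$. Since $\sum_k\bar c_kN_k=t$, their cost rate is $(tu'+v)/2$. The singles at $t$ have cost rate $(1-\chi)\lambda$. With $\Gamma=e^{-\lambda(T)/2}\ge e^{-1/2}$ and $\Lambda(t)=\int_0^t\chi\lambda$, we obtain

$$P(-t)=\Gamma Fe^{-\xi},\qquad P(t)=\Gamma Fe^{\xi-t+\Lambda}.\tag{6.2}$$

To verify (6.2), note that $(\ln F)'=(v+g)/2$ and $\xi'=(g-tu')/2$, so the logarithmic derivatives agree with the cost rates. The first formula equals $1$ at $t=T$, and the two formulas agree at $t=0$.

**Edge weights.** The item rate at $t\geq 0$ is $(u-\chi\lambda)\nu$. Hence

$$\begin{aligned}
\frac{W(t)}{\Gamma Z}&=\int_t^Te^\Lambda Fe^\xi(u-\chi\lambda)u'\\
&\overset{(a)}=e^{\Lambda(t)}V(t)+\int_t^Te^\Lambda\chi\lambda\,(V-Fe^\xi u')\\
&\overset{(b)}\ge V(t)+\int_t^T\lambda\,(V-Fe^\xi u')^+.
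\end{aligned}\tag{6.3}$$

Equality (a) follows from $-(e^\Lambda V)'=e^\Lambda(Fe^\xi uu'-\chi\lambda V)$ and $V(T)=0$. Inequality (b) uses $\Lambda\geq0$ and the definition of $\chi$.

In the first half, $N\ge Zu$ gives

$$W(-t)\ge W(0)+\Gamma Z\int_0^tFe^{-\xi}uu'.$$

We apply (6.3) to $W(0)$, and use $W(t)\ge\Gamma ZV(t)\ge\Gamma Z\int_t^TFe^{-\xi}uu'$. This gives a bound that does not depend on $t$:

$$\frac{W(-t)+W(t)}{\Gamma Z}\ge\int_0^TR,\qquad R=F(e^\xi+e^{-\xi})uu'+\lambda\,(V-Fe^\xi u')^+.\tag{6.4}$$

**The potential.** It remains to prove $\int_0^TR\ge1$. Since $F$ is non-decreasing and $\xi\ge0$, we have $V\ge F(1-u^2)/2=Fg(1+u)/2$. The number $\kappa=e^{-\lambda/2}u/(1+u)$ lies in $[0,1]$, so $w^+\ge\kappa w$ for every real $w$. Therefore

$$\begin{aligned}
e^{G/2}R&\ge\Big(e^{\lambda/2}(e^\xi+e^{-\xi})-\frac{\lambda e^\xi}{1+u}\Big)uu'+\frac{ug\lambda}2\\
&\overset{(c)}\ge\Big(2+\lambda-\frac\lambda{1+u}\Big)uu'+\frac{ug\lambda}2\\
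&\overset{(d)}\ge\Big(2u+u\lambda-\frac\lambda2\Big)u'+\frac{ug\lambda}2,
\end{aligned}$$

where (c) is Lemma 3 and (d) uses $u/(1+u)\le1/2$. Now consider

$$\Phi=e^{-G/2}\Big(u^2-\frac{ug\lambda}2\Big).$$

Using $G'=-g$, $(ug)'=(1-2u)u'$, and $\lambda'=u-\lambda$, we compute

$$e^{G/2}\Phi'=\Big(2u+u\lambda-\frac\lambda2\Big)u'+\frac{ug\lambda}2\Big(1-\frac g2\Big)\le e^{G/2}R.$$

Thus $\int_0^TR\ge\Phi(T)-\Phi(0)=1$. Together with (6.4) and $\Gamma\ge e^{-1/2}$, this proves (6.1). ∎

### 6.3 Rounding

When all costs are small, edges between two classes can be realized by a long run that alternates between them. The next lemma, proved in Appendix B, bounds the resulting loss.

**Lemma 4.** *Let $0<\varepsilon\le1/20$. Assume that all costs are at most $\varepsilon^9$, that every class has total cost at least $\varepsilon$, and that $T\le2\ln(1/\varepsilon)$. Then every fractional ranking satisfies*

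$$\mathcal H^*\ge(1-4\varepsilon)(\bar{\mathcal H}-\varepsilon Z\bar L).$$

**Theorem 5.** *Every instance with $p_i\in[a,1)$, metric or not, satisfies*

$$\mathcal H^*\ge\Big(e^{-1/2}-12\big(\ln\tfrac1a\big)^{1/9}\Big)\mathcal S^*.$$

*Proof.* Let $\varepsilon=(\ln\frac1a)^{1/9}$, so that all costs are at most $\varepsilon^9$. If $\varepsilon>1/20$, the claim follows from Theorem 3. Otherwise, number the items in an optimal MaxSSD order. With $P_j=p_1\cdots p_j$, we have $\mathcal S^*=\sum_{i<j}d(i,j)P_j$.

We first discard the end of this order. Keep each item independently with probability $1/2$, and list the kept items in their original order. A pair $i<j$ is kept and accepted with probability

$$\frac{p_ip_j}4\prod_{l<j,\ l\ne i}\frac{1+p_l}2\ge\frac{\sqrt{p_ip_jP_j}}4\ge\frac{\sqrt{P_j}}8.$$

By optimality, $\sum_{i<j}d(i,j)\sqrt{P_j}\le8\mathcal S^*$. Hence the pairs with $P_j<\varepsilon^2$ contribute at most $8\varepsilon\mathcal S^*$. Let $n'$ be the last index with $P_{n'}\ge\varepsilon^2$. The first $n'$ items have total cost $T\le2\ln(1/\varepsilon)$, and

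$$\mathcal S':=\sum_{i<j\le n'}d(i,j)P_j\ge(1-8\varepsilon)\mathcal S^*.$$

If $T<\varepsilon$, then Lemma 2 and $\psi(t)\ge e^{-t}$ give $\mathcal H^*\ge e^{-\varepsilon}\mathcal S'\geq(1-9\varepsilon)\mathcal S^*$, which suffices.

Otherwise, scan the first $n'$ items, close a class whenever its cost reaches $\varepsilon$, and add any remainder to the last class. Every class then has cost in $[\varepsilon,3\varepsilon]$. For $j\in C_l$ and $t\in I_l$, we have $P_j\le e^{3\varepsilon}e^{-t}$. Moreover, $\int_{I_l}\nu N_k$ equals $n_kn_l$ for $k<l$ and $n_l^2/2$ for $k=l$, which is at least the number of corresponding pairs. Thus $\mathcal S'\le e^{3\varepsilon}\bar{\mathcal S}$.

Theorem 4 and Lemma 4 now give

$$\mathcal H^*\ge(1-4\varepsilon)(e^{-1/2}-2\varepsilon)\bar{\mathcal S}\ge(1-15\varepsilon)(e^{-1/2}-2\varepsilon)\mathcal S^*\ge(e^{-1/2}-12\varepsilon)\mathcal S^*.\qquad∎$$

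Combining Theorems 1, 3, and 5 with Observation 1 yields our main result.

**Corollary 1.** *For every $a\in(0,1)$,*

$$\max\Big\{\frac3{13-6a},\ \frac1{\sqrt e}-12\big(\ln\tfrac1a\big)^{1/9}\Big\}\le\gamma(a)\le\frac1{\sqrt e},\qquad \frac{\gamma(a)}2\le\rho(a)\le\frac1{2\sqrt e}.$$

*In particular, $\rho(a)>1/9$ for every $a$, and as $a\to1$ we have $\gamma(a)\to1/\sqrt e$ and $\rho(a)\to1/(2\sqrt e)$.*

## 7 Conclusion

In this paper, we measure the loss of the reduction from MaxSSD to MaxOHP on metric instances. The loss is bounded by an absolute constant for all continuation probabilities. As the smallest probability tends to one, the best factor converges to $1/(2\sqrt e)$, and star metrics are asymptotically extremal.

Two questions remain open. First, does $\mathcal H^*\ge\mathcal S^*/\sqrt e$ hold for every instance? Our rounding error vanishes slowly, so for moderate $a$ Theorem 3 is the better bound. Second, what is the best factor when MaxOHP is solved exactly? As $a\to1$, our results place it between $1/(2\sqrt e)$ and $1/e$.

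## A Omitted Proofs from Section 4

*Proof of Theorem 2.* Take the star instance with $r=1/m$. The radii of the near and filler items sum to at most $q+1$.

Fix an ordering $O$. For each near or filler item $i$, let $qx_i$ be the number of far items before it. Put $w_i=1$ if $i$ is near, and $w_i=e^{-j/s}$ if $i$ is the $j$-th filler. Then $w_i\ge e^{-q}$, and $\Omega=\sum_iw_i$ does not depend on $O$. Item $i$ is accepted with probability at most $w_ie^{-x_i}$, and the path ending at it has length at most $2mx_i+2(q+1)$. The positions of far items contribute $O_q(m)$, so

$$\mathcal H(O)\le2m\sum_iw_ix_ie^{-x_i}+O_q(m).$$

On the other hand, list one near item, $q$ far items, the other near items, and then the fillers. This gives

$$\mathcal H^*\ge\frac{2m}e(\Omega-1)(1-m^{-2})=\frac{2m}e\,\Omega-O_q(m).$$

Hence an optimal $O$ satisfies $\sum_iw_i(1/e-x_ie^{-x_i})=O_q(1)$. Each $x_i$ is a multiple of $1/q$, and $xe^{-x}$ has its unique maximum at $x=1$. So every term with $x_i\ne1$ is at least a positive constant depending only on $q$. It follows that all but $O_q(1)$ near and filler items lie between the $q$-th and the $(q+1)$-th far items.

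We now bound $\mathcal S_+(O)$. Pairs with no far item, and pairs of two far items, contribute $O_q(m)$. The remaining pairs that involve one of the first $q$ far items contribute at most

$$e^{-1}q(m+qs)(m/q+r)+O_q(m)=(e^{-1}+o(1))m^2.$$

Every later far item follows all but $O_q(1)$ fillers, so it is accepted with probability at most $e^{-q+O_q(1)/s}$. Its pairs with near and filler items, summed over all such far items, contribute at most $(1+o(1))qe^{-q}m^2=o(1)m^2$. Since $\mathcal S^*\ge(1-o(1))m^2$ by Lemma 1, the theorem follows. ∎

## B Omitted Proofs from Section 6

*Proof of Lemma 3.* Let $\sigma=(1+\lambda)^{-1/2}$. Then $\lambda/(1+u)\le1-\sigma^2$ and $0\le1-\sigma\le\lambda/2$. Since $e^\xi+e^{-\xi}\ge2$ and $e^{\lambda/2}-1\ge\lambda/2+\lambda^2/8$, the left-hand side is at least

$$\sigma^2e^\xi+e^{-\xi}+1-\sigma^2+\lambda+\frac{\lambda^2}4\overset{(a)}\ge2-(1-\sigma)^2+\lambda+\frac{\lambda^2}4\ge2+\lambda,$$

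where (a) uses $\sigma^2e^\xi+e^{-\xi}\ge2\sigma$. ∎

*Proof of Lemma 4.* The assumptions imply

$$T\le\varepsilon^{-1},\qquad K\le\varepsilon^{-2},\qquad n_k\ge\varepsilon^{-8},\qquad N(T)\le e^TZ\le\varepsilon^{-2}Z.$$

Any fractional ranking has total cost at most $T$ and consumes at most $N(T)$ items. We can therefore cut its interval into at most $\varepsilon^{-2}+\varepsilon^{-3}+1\le2\varepsilon^{-3}$ consecutive pieces, each with cost at most $\varepsilon$ and consuming at most $\varepsilon Z$ items.

**The ordering.** We write a word over the alphabet $\{1,\dots,K\}$, one piece after another. For a piece $J$ and each $k\le l$, write a run alternating between $k$ and $l$ with exactly $\lceil(1-\varepsilon)\int_Jx_{kl}\rceil$ edges, and hence one more letter. The run is constant if $k=l$. Then, for each $k$, write $\lceil(1-\varepsilon)\int_Jz_k\rceil$ copies of $k$.

The number of letters $k$ written for $J$ lies between $(1-\varepsilon)\int_Jy_k$ and $(1-\varepsilon)\int_Jy_k+3K$. Over all pieces, the excess for each class is at most $6\varepsilon^{-5}\le\varepsilon n_k$, so letter $k$ occurs at most $n_k$ times. Charging $\bar c_k$ for each letter $k$, the total excess cost is at most $K\cdot6\varepsilon^{-5}\cdot\varepsilon^9\le6\varepsilon^2$.

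Independently for each $k$, replace the letters $k$ by a uniformly random sequence of distinct items of $C_k$. Call the resulting sequence $O$.

**The weight of an edge.** Fix an edge of the $(k,l)$-run of piece $J$. Its expected length is $\bar d_{kl}$. Condition on its two items, and consider a prefix that ends in a later piece $J'$.

Suppose that this prefix contains $\ell_h$ letters $h$, of which $j_h\le2$ have been fixed by the conditioning. The other letters $h$ receive expected total cost at most

$$\frac{\ell_h-j_h}{n_h-j_h}\,n_h\bar c_h\le\ell_h\bar c_h.$$

So the expected cost of the prefix exceeds the fractional cost up to the end of $J'$ by at most $6\varepsilon^2+2\varepsilon^9\le\varepsilon$. The piece $J'$ itself has fractional cost at most $\varepsilon$. By Jensen's inequality, the prefix is accepted with conditional probability at least $e^{-2\varepsilon}\sup_{J'}P$.

At least $(1-\varepsilon)\int_{J'}y$ prefixes end in $J'$. Summing over the later pieces, the conditional expected weight of the edge is at least $(1-\varepsilon)e^{-2\varepsilon}W(\theta_J)$, where $\theta_J$ is the right endpoint of $J$. Furthermore, $W(\theta_J)\ge W(\theta)-\varepsilon Z$ for all $\theta\in J$.

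The run has at least $(1-\varepsilon)\int_Jx_{kl}$ edges. Summing over runs and pieces gives

$$\mathcal H^*\ge\mathbb E\,\mathcal H(O)\ge(1-4\varepsilon)\sum_J\sum_{k\le l}\bar d_{kl}\,W(\theta_J)\int_Jx_{kl}\ge(1-4\varepsilon)(\bar{\mathcal H}-\varepsilon Z\bar L).\qquad∎$$
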